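\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hsp}{\mathsf H}
\newcommand{\Vsp}{\mathsf V}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Loss of Stability in Discretized Functional Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

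\begin{document}
\maketitle

\begin{abstract}
Functional flow matching is formulated on a function space and trained on
finitely many observations. If the function-space velocity is Lipschitz, can
the sensors be chosen so that the finite training targets are uniformly
Lipschitz too? We show that accurate sensors cannot always be so chosen, even
with an independent Gaussian source. We construct one data law with a globally
Lipschitz velocity for which every order-optimal linear reconstruction of rank
$m$ has a target with Lipschitz constant at least of order $m$. If the velocity
is only required to be Lipschitz in the Cameron--Martin norm, one law does this
for all linear observations. A matching upper bound holds for every Lipschitz
model. A second example shows that the loss also occurs at typical training
points: the spectral radius of the Jacobian has the sharp $L^p$ order
$m^{\max\{1/2,1-1/p\}}$. In that example, no uniformly stable field has an excess
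risk of smaller order than the projected continuum velocity. The finite flows
converge nevertheless.
\end{abstract}

\section{Introduction}

Functional flow matching \cite{kerrigan} joins a Gaussian random function $X_0$
to a data sample $X_1$ by $X_t=(1-t)X_0+tX_1$ and regresses the velocity on the
state. If the state is seen through a finite-rank reconstruction $A$, the
continuum and finite targets are
\[
 v^\star(t,X_t)=\Ee[X_1-X_0\mid X_t],
 \qquad
 v_A^\star(t,AX_t)=\Ee[A(X_1-X_0)\mid AX_t].
\]
Shikhman \cite{S} proved that the finite targets converge in mean square under
refinement. The flow convergence theorem in that paper also assumes that their
time-integrated Lipschitz constants are bounded uniformly in the mesh
\cite[Assumption~6.1]{S}.

An example in \cite[Theorem~6.3]{S} shows that a Lipschitz $v^\star$ does not
imply this bound. Its source is not Gaussian, its endpoint $X_1$ is a function of
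$X_0$, and its instability disappears when an even number of coordinates is
observed. Three improvements therefore remain conceivable. The bound might hold
for an independent Gaussian source, a case set aside in \cite[Remark~6.4]{S}. It
might hold for well-chosen sensors. Or it might hold in a weaker form, at typical
points or for a near-minimizer of the training risk. We give counterexamples to
all three and find how much stability can be lost.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2.1em,itemsep=2pt]
\item \textbf{Instability for every accurate choice of sensors.}
For a single Lipschitz model, all order-optimal linear reconstructions of rank
$m$ have targets with Lipschitz constant $\gtrsim m$, in every norm and
throughout a prescribed time interval (Theorem~\ref{thm:universal}).
\item \textbf{Sharp growth rates.}
For every Lipschitz model and every rank-$m$ observation, the spectral radius of
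the finite Jacobian is $O(m^{\max\{1/2,1-1/p\}})$ in $L^p$, $1\le p\le\infty$
(Theorem~\ref{thm:upper}). One model attains all these rates under spectral
truncation (Theorem~\ref{thm:typical}).
\item \textbf{Consequences for learning and sampling.}
For that model we determine the order of the best excess risk among
mesh-uniformly stable fields. We also show that flow convergence holds without
the mesh-uniform assumption (Proposition~\ref{prop:flow}).
\end{enumerate}

\section{Related Work}

Zhang and Scott \cite{zhang} prove marginal preservation on Hilbert space for
well-posed velocities. Lipschitz bounds are known for commuting Gaussian pairs
and, in the Cameron--Martin norm, for data bounded in that norm
\cite{chen,pidstrigach}. St\'ephanovitch \cite{stephanovitch} obtains
dimension-free bounds for weakly log-concave data. These results start from
structural assumptions on the data. We assume only the regularity of $v^\star$.

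For unrestricted laws on $\R^d$, large denoiser Jacobians are known to occur. The
preprint \cite{distfree} gives distribution-free estimates and lower bounds linear
in $d$. It also reports a $k$-dimensional sign vector, due to Wang and Zhang, whose
Jacobian has norm $\gtrsim k$ with probability $\gtrsim1/k$. Our lower bounds
have a further constraint: all the finite laws must be observations of one
Lipschitz model.

Several ideas in the proofs come from elsewhere. In the theory of
renormalization pathologies, special visible configurations drive hidden
variables through a phase transition \cite{vanenter}. Section~\ref{sec:universal}
uses this principle, together with a two-scale variance estimate in the spirit of
\cite{otto}. Bounded covariance under exponential tilts is the
semi-log-concavity of Eldan and Shamir \cite{eldan}. We derive it by transporting
the Gaussian Poincar\'e inequality along the flow, as in \cite{kim}, after a change
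of norm familiar from symmetrizable operators \cite{lax}.
Section~\ref{sec:typical} uses the abrupt transitions and overlap gaps of random
linear estimation \cite{tanaka,gamarnik,reeves}, and controls their width by
isoperimetry, as in \cite{tillich}. Such transitions have been linked to
computational obstacles for diffusion sampling \cite{ghio,montanari}. Our bounds
use no computational hypothesis.

\section{Setting and notation}

Let $\Hsp=\ell^2$, with basis $(e_k)$ and coordinate projections $P_m$. Fix
$\alpha>1/2$ and let $Ce_k=k^{-2\alpha}e_k$. The source is
$X_0\sim\mu_0=\mathcal N(0,C)$, and $X_1\sim\mu_1$ is square integrable and
independent of $X_0$. The Cameron--Martin norm
$|h|_C=\sup\{\inner hg:\inner{Cg}g\le1\}$ is lower semicontinuous on $\Hsp$.
Fix $0<t_0<T<1$ and write
\[
 r=\frac t{1-t},\qquad q=(1-t)^2+t^2,\qquad \tau_t^2=\frac{t^2}q .
\]
Positive constants $c,c'$, and those implicit in $\lesssim$ and $\asymp$, may
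depend on $\alpha,t_0,T$ and the model, but not on the observation.

\begin{assumption}[Stable continuum model]\label{ass:stable}
The target $v^\star$ has a Borel representative with
$\norm{v^\star(t,x)-v^\star(t,y)}\le L(t)\norm{x-y}$ for all $x,y\in\Hsp$ and
almost every $t$, where $\Lambda=\int_0^TL(t)\dd t<\infty$.
\end{assumption}

Then $\norm{v^\star(t,0)}\le\Ee\norm{X_1-X_0}+L(t)\Ee\norm{X_t}$ is integrable. By
\cite[Theorem~4.4]{S}, $v^\star$ has a unique flow $\Phi_t$, this flow is
$e^\Lambda$-Lipschitz, and $\Phi_t(X_0)$ has the law of $X_t$.

\subsection{Observations and stiffness}

An \emph{observation of rank $m$} is a bounded linear map $A:\Vsp\to\Hsp$ with an
$m$-dimensional range on which $AX_0$ is nondegenerate. Here
$\Vsp\hookrightarrow\Hsp$ is any separable Hilbert space that contains $X_0$ and
$X_1$ almost surely, so point sensors are included. Choose coordinates on the
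range in which $AX_0$ is standard Gaussian, and write $O$ for $A$ in these
\emph{whitened} coordinates. Let $M_r(y)$ and $\Sigma_r(y)$ be the mean and
covariance of $\xi=OX_1$ given $OX_0+r\xi=y$. Since $\nabla M_r=r\Sigma_r$,
\begin{equation}\label{eq:jacobian}
 v_A^\star(t,z)=\frac{M_r(y)-z}{1-t},\qquad
 \nabla v_A^\star(t,z)=\frac{t\,\Sigma_r(y)}{(1-t)^3}-\frac I{1-t},
 \qquad y=\frac z{1-t}.
\end{equation}
This is the only continuous representative, because $OX_t$ has a positive density.

The \emph{stiffness} $\varrho_A(t,z)$ is the spectral radius of
$\nabla v_A^\star(t,z)$. In every norm on the range,
\begin{equation}\label{eq:anynorm}
 \Lip(v_A^\star(t,\cdot))\ge\sup_z\varrho_A(t,z),
\end{equation}
with equality in the whitened Euclidean norm. We write $\norm{\varrho_A}_p$ for
the norm of $\varrho_A(t,AX_t)$ in $L^p([0,T]\times\Omega)$.

\subsection{Standard estimates}

For a standard Gaussian vector $Z$ and a Lipschitz $\phi=\phi(Z)$,
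\begin{equation}\label{eq:gauss}
 \Var\phi\le\Lip(\phi)^2,\qquad
 \log\Ee e^{\phi-\Ee\phi}\le\tfrac12\Lip(\phi)^2,\qquad
 \Ee|\phi-\Ee\phi|\le\tfrac\pi2\,\Ee|\nabla\phi|.
\end{equation}
The first bound also holds under $\mu_0$, with the Lipschitz constant taken in
$|\cdot|_C$ \cite{bogachev}. Under a density $e^{-V}$ with $\nabla^2V\ge\kappa I$,
it holds with the factor $1/\kappa$ \cite{brascamp}. Finally, let $S$ be
independent of $Z$ with all moments finite, and let $B$ be symmetric. Then
$\Sigma=\Cov(S\mid Z+sBS)$ satisfies \cite{payaro}
\begin{equation}\label{eq:mmse}
 \frac{\mathrm d}{\mathrm ds}\Ee\Tr\Sigma=-2s\,\Ee\Tr(\Sigma B^2\Sigma).
\end{equation}

\section{What finite observations inherit}

Write $\nu^f$ for the normalized tilt of a law $\nu$ by $e^{\inner f\cdot}$.
Stability bounds the covariance of every tilt of the data, and this property
passes to linear images.

\begin{lemma}[Covariance of tilts]\label{lem:tilt}
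Under Assumption~\ref{ass:stable}, $\norm{X_1}$ has all exponential moments, and
with $K=e^{2\Lambda}/T^2$,
\begin{equation}\label{eq:tilt}
 \Cov(\mu_1^f)\le KC\qquad(f\in\Hsp).
\end{equation}
\end{lemma}

\begin{proof}
The law of $X_T$ is a Lipschitz image of $\mu_0$, and $TX_1=X_T-(1-T)X_0$.
Fernique's theorem gives the moments.

Let $\pi_{t,x}$ be the law of $X_1$ given $X_t=x$. For almost every $t$, its mean
is $D_t(x)=x+(1-t)v^\star(t,x)$. Put $\beta=(1-t)^2/t$. By the Cameron--Martin
formula, the density of $(X_1,X_t-\beta Cf)$ relative to $(X_1,X_t)$ at $(x_1,x)$
is $e^{\inner f{x_1}}$ times a positive function of $x$. Hence
\begin{equation}\label{eq:shift}
 \int x_1\,\pi_{t,x}^f(\mathrm dx_1)=D_t(x+\beta Cf)
\end{equation}
for almost every $x$. Both sides are continuous in $f$, so one null set serves
for all $f$.

The derivative of the left side in $f$ is a covariance operator. Thus the
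derivative $J$ of $f\mapsto v^\star(t,x+Cf)$ is self-adjoint. The assumption gives
$J^2\le L(t)^2C^2$. Operator monotonicity of the square root gives $|J|\le L(t)C$,
so $|\inner{Jg}{g'}|\le L(t)\norm{C^{1/2}g}\norm{C^{1/2}g'}$. Integrating along
segments yields
\begin{equation}\label{eq:cm}
 |v^\star(t,x+h)-v^\star(t,x)|_C\le L(t)|h|_C
\end{equation}
for $h\in C\Hsp$ and almost every $x$. The law of $X_t$ has full support, so
density and lower semicontinuity extend \eqref{eq:cm} to all $x$ and all $h$ with
$|h|_C<\infty$.

Now replace $\mu_1$ by $\mu_1^f$. The posterior becomes $\pi_{t,x}^f$, so by
\eqref{eq:shift} the velocity becomes
$v^\star(t,x+\beta Cf)+\beta Cf/(1-t)$. It satisfies
Assumption~\ref{ass:stable} and \eqref{eq:cm} with the same $L$. The Picard
iterates of its flow are $e^\Lambda$-Lipschitz in $|\cdot|_C$, and so is their
limit. By \eqref{eq:gauss}, the tilted model satisfies
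$T^2\Var\inner g{X_1}\le\Var\inner g{X_T}\le e^{2\Lambda}\inner{Cg}g$.
\end{proof}

\begin{theorem}[Upper bounds for the stiffness]\label{thm:upper}
Under Assumption~\ref{ass:stable}, every observation of rank $m$ satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\varrho_A(t,z)\le(1-T)^{-3}(1+Km)$ for all $t\le T$ and all $z$;
\item $\norm{\varrho_A}_p\lesssim m^{\max\{1/2,\,1-1/p\}}$ for $1\le p\le\infty$;
\item if $A=P_m$, then $\Lip(v_A^\star(t,\cdot))\lesssim(1+L(t))\,m$ in the norm
of $\Hsp$, for almost every $t\le T$.
\end{enumerate}
Parts (i) and (ii) require only \eqref{eq:tilt}.
\end{theorem}

\begin{proof}
Let $\nu$ be the law of $\xi=OX_1$ and $\psi(\theta)=\log\Ee e^{\inner\theta\xi}$.
If $O$ is bounded on $\Hsp$, then \eqref{eq:tilt} gives $\nabla^2\psi\le KI$.
Otherwise, approximate $O$ in $\mathcal L(\Vsp,\R^m)$ by maps bounded on $\Hsp$.
The images of $X_1$ converge almost surely and are uniformly sub-Gaussian, so the
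bound passes to the limit.

Given $y$, let $\theta$ minimize $\frac12|\theta-ry|^2+r^2\psi(\theta)$, and let
$\bar\xi=\nabla\psi(\theta)$ be the mean of $\nu^\theta$. Then
$\theta+r^2\bar\xi=ry$, so the posterior of $\xi$ is proportional to
\begin{equation}\label{eq:center}
 e^{r\inner y\xi-r^2|\xi|^2/2}\,\nu(\mathrm d\xi)
 \ \propto\ e^{-r^2|\xi-\bar\xi|^2/2}\,\nu^\theta(\mathrm d\xi).
\end{equation}
A weight that decreases in $|\xi-\bar\xi|^2$ cannot increase the mean of that
quantity. Therefore $\Tr\Sigma_r(y)\le\Tr\Cov(\nu^\theta)\le Km$, which proves (i).

By \eqref{eq:mmse}, $\int_0^\infty2r\,\Ee\Tr\Sigma_r^2\dd r\le\Tr\Cov\xi\le Km$.
With \eqref{eq:jacobian}, this gives $\norm{\varrho_A}_2^2\lesssim m$.
H\"older's inequality and (i) give (ii).

For (iii), condition on $P_mX_t=z$ and take unit vectors $g,h\in P_m\Hsp$. By
\eqref{eq:jacobian}, we must bound
$\beta^{-1}\Cov(\inner g{X_1},\inner{C^{-1}h}{X_1}\mid z)$. For almost every $z$,
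this covariance equals
\begin{equation}\label{eq:totalcov}
 \Ee\bigl[\inner g{\Cov(\pi_{t,X_t})C^{-1}h}\mid z\bigr]
 +\Cov\bigl(\inner g{D_t(X_t)},\inner{C^{-1}h}{X_1}\mid z\bigr).
\end{equation}
By \eqref{eq:shift}, the first term has modulus at most $\beta(1+L(t))$. The
second has modulus at most $(1+L(t))\,\mathsf s\,m^\alpha\sqrt{Km}$, where
$\mathsf s^2=\Tr\Cov((I-P_m)X_t\mid z)$.

The source contributes $O(m^{1-2\alpha})$ to $\mathsf s^2$. By \eqref{eq:center}
and Jensen's inequality, the conditional law of $X_1$ has density at most
$e^{r^2Km/2}$ relative to $\mu_1^f$, where $f=O^*\theta$. By \eqref{eq:tilt},
$\mu_1^f$ is sub-Gaussian about its mean $\bar x$ with covariance proxy $KC$.
Averaging its Laplace transform over a Gaussian argument gives
\[
 \int\exp\Bigl\{\frac{m^{2\alpha}}{4K}\norm{(I-P_m)(x-\bar x)}^2\Bigr\}\mu_1^f(\mathrm dx)
 \le\prod_{k>m}\Bigl(1-\frac{(m/k)^{2\alpha}}2\Bigr)^{-1/2}=e^{O(m)}.
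\]
Jensen's inequality under the conditional law now gives
$\mathsf s^2\lesssim m^{1-2\alpha}$. The second term of \eqref{eq:totalcov} is
thus $O((1+L(t))m)$. Continuity in $z$ completes the proof.
\end{proof}

Flow convergence needs none of these bounds. The next statement holds for all
interpolations allowed in \cite{S} and all finite-rank $A_m\in\mathcal L(\Hsp)$
converging strongly to $I$. By \cite[Proposition~5.1 and Theorem~5.2]{S}, there is
a random integral curve $Z^m$ of $v_{A_m}^\star$ with the time marginals of
$A_mX$, and
\[
 \Delta_m:=\int_0^T\norm{v_{A_m}^\star(t,A_mX_t)-v^\star(t,X_t)}_{L^2}\dd t\longrightarrow0.
\]

\begin{proposition}[Flow convergence without uniform stability]\label{prop:flow}
Let Assumption~\ref{ass:stable} hold, and couple any such $Z^m$ with $X_0$ so that
$Z_0^m=A_mX_0$. Then $\Ee\sup_{t\le T}\norm{Z_t^m-\Phi_t(X_0)}^2\to0$.
\end{proposition}

\begin{proof}
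We use the comparison in \cite[Theorem~8.2]{S}, with $v^\star$ in place of the
learned field. Add and subtract $v^\star(t,Z_t^m)$ and apply the inequalities of
Gr\"onwall and Minkowski. Since $Z_t^m$ has the law of $A_mX_t$, the root mean
square of the supremum is at most
\[
 e^\Lambda\Bigl\{\norm{(A_m-I)X_0}_{L^2}+\Delta_m
 +\int_0^TL(t)\norm{(A_m-I)X_t}_{L^2}\dd t\Bigr\}.
\]
The first and last terms vanish by dominated convergence.
\end{proof}

\section{Instability for every choice of sensors}\label{sec:universal}

The smallest mean-square error of a rank-$m$ reconstruction of $X_0$ is
$\sum_{k>m}k^{-2\alpha}\asymp m^{1-2\alpha}$. A family $(A_m)$ of rank-$m$
observations is \emph{order optimal} if $\Ee\norm{A_mX_0-X_0}^2=O(m^{1-2\alpha})$.
It need not be nested or uniformly bounded, and it may depend on the data law.

\begin{theorem}[One model for all sensors]\label{thm:universal}
There are two data laws, each with a smooth, positive, bounded density relative
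to $\mu_0$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For the first, $v^\star(t,\cdot)$ is Lipschitz on $\Hsp$, uniformly in
$0\le t<1$. If $A$ has rank $m$ and
$\Ee\norm{AX_0-X_0}^2\le\frac18N(2N)^{-2\alpha}$ for an integer $N\ge6$, then
\begin{equation}\label{eq:universal}
 \sup_z\varrho_A(t,z)\ge cN(N/m)^{4\alpha}-c'\qquad(t_0\le t\le T).
\end{equation}
In particular, every order-optimal family satisfies, in any norms on the ranges,
\[
 \liminf_{m\to\infty}\frac1m\inf_{t_0\le t\le T}\Lip(v_{A_m}^\star(t,\cdot))>0.
\]
\item For the second, \eqref{eq:cm} holds with a bounded $L$. There is $m_0$ such
that every observation of rank $m\ge m_0$ has $\sup_z\varrho_A(t,z)\asymp m$ for
$t_0\le t\le T$.
\end{enumerate}
\end{theorem}

We first build a finite-dimensional potential that is stable when all its
coordinates are smoothed equally, and unstable when one coordinate is smoothed
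more than the others. We then place copies of it, one for each possible
configuration of sensors, in widely separated shells.

\subsection{A hidden double well}

Put $\varsigma=(1-\frac34\tau_{t_0}^2)^{1/2}<1$, $\omega=\sqrt2/\varsigma$, and
$a=e/\varsigma$. Since $xe^{1-x}\le1$,
\begin{equation}\label{eq:tuning}
 ae^{-\omega^2\sigma^2/2}\le\varsigma\sigma^{-2}\quad(\sigma>0),
 \qquad
 ae^{-\omega^2\sigma^2/2}\ge\varsigma^{-1}\quad(\sigma\le\varsigma).
\end{equation}
For $(x,g)\in\R^n\times\R$ and $\ell=\sqrt{\eps n}$, define
\begin{equation}\label{eq:W}
 W(x,g)=\eps a\sum_{i=1}^n\{1+\cos(g/\ell)\cos(\omega x_i)\}\ge0.
\end{equation}

\begin{lemma}[Equal and unequal smoothing]\label{lem:well}
There is $\eps_0\in(0,(1-\varsigma)/8]$ such that the following hold for
$0<\eps\le\eps_0$ and $n\ge1$, with constants depending only on $\varsigma$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
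\item For $\theta,\sigma\in[0,1]$ and $Z$ standard Gaussian,
$\Psi=\log\Ee e^{-\theta W(\cdot+\sigma Z)}$ satisfies
\[
 \norm{\nabla_x^2\Psi}\lesssim1,\qquad
 |\nabla_x\partial_g\Psi|\lesssim\sqrt\eps,\qquad
 |\partial_g^2\Psi|\lesssim1.
\]
\item Let $x$ and $g$ be independent centered Gaussians with $\Cov x\le I$,
$\Var x_i\le\varsigma^2$, and $\Var g=s^2\in[(1+\varsigma)/2,1]$. Then
$G(z)=\log\Ee e^{-W(x,g+z)}$ satisfies $G''(0)\ge c\eps n-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:Wbounds}
 \norm{\nabla_x^2W}\le\eps a\omega^2,\qquad
 |\nabla_x\partial_gW|\le a\omega\sqrt\eps,\qquad
 |\partial_g^2W|\le a.
\end{equation}
This proves (i) for $\sigma=0$. For $\sigma>0$,
\[
 \nabla^2\Psi=-\theta\,\Ee_\pi\nabla^2W+\theta^2\Cov_\pi(\nabla W),
\]
where $\pi$ is a Gaussian law with covariance $\sigma^2I$ reweighted by
$e^{-\theta W}$. We claim that $\Var_\pi\phi\lesssim\Lip(\phi)^2$ for smooth $\phi$.

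Given $g$, the potential of $x$ has Hessian at least $\frac12I$ when $\eps_0$ is
small. Thus $\Var(\phi\mid g)\le2\Lip(\phi)^2$ and
$\Var(\partial_gW\mid g)=O(\eps)$. The conditional density of each $x_i$ is within
a factor $e^{2\eps a}$ of a Gaussian density with variance $\sigma^2$, so
$|\Ee[\cos\omega x_i\mid g]|\le e^{-\omega^2\sigma^2/2}+O(\eps)$. By
\eqref{eq:tuning}, the marginal potential of $g$ has second derivative
\[
 \sigma^{-2}+\theta\,\Ee[\partial_g^2W\mid g]-\theta^2\Var(\partial_gW\mid g)
 \ge(1-\varsigma)\sigma^{-2}-O(\eps)\ge\tfrac12(1-\varsigma).
\]
The derivative of $g\mapsto\Ee[\phi\mid g]$ is
$\Ee[\partial_g\phi\mid g]-\theta\Cov(\phi,\partial_gW\mid g)=O(\Lip\phi)$. The
law of total variance proves the claim. By \eqref{eq:Wbounds}, $\partial_gW$ is
$O(1)$-Lipschitz, and $\inner h{\nabla_xW}$ is $O(\sqrt\eps)$-Lipschitz for unit
$h$. The claim and the Cauchy--Schwarz inequality give (i).

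For (ii), let $H(u)=\log\Ee\exp\{-\eps au\sum_i\cos\omega x_i\}$. This function is
convex, and $H'(0)\le-\ell^2/\varsigma$ by \eqref{eq:tuning}. Jensen's inequality
and \eqref{eq:gauss} give $0\le H(u)-uH'(0)\le\frac12\eps^2a^2\omega^2nu^2$. Hence
\[
 H'(u)\le H(2)-H(1)\le-\ell^2(\varsigma^{-1}-2\eps a^2\omega^2)\qquad(u\le1).
\]
After reweighting by $e^{-W}$, the variable $g$ has an even density proportional
to $\exp\{H(\cos(g/\ell))-g^2/(2s^2)\}$. At $g=\ell u$ with $0\le u\le\pi$, its
logarithmic derivative is at least
\[
 \ell\Bigl\{(\varsigma^{-1}-2\eps a^2\omega^2)\sin u-\frac{2u}{1+\varsigma}\Bigr\}.
\]
Because $\varsigma^{-1}>2/(1+\varsigma)$, this is nonnegative on a fixed interval
$[0,u_0]$ when $\eps_0$ is small. The reweighted probability of
$|g|\le u_0\ell/2$ is therefore at most $1/2$, and the reweighted variance
$\mathsf v$ is at least $u_0^2\ell^2/8$. Finally, $G''(0)=\mathsf v/s^4-1/s^2$.
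\end{proof}

\subsection{Combining countably many potentials}

For a smooth $V:\Hsp\to[0,\infty)$ that is bounded together with its first two
derivatives, set $\Psi_{V,\sigma}(x)=\log\Ee e^{-V(x+\sigma X_0)}$ and
\[
 \mathcal K(V)=\sup_{0\le\sigma\le1,\ x\in\Hsp}\norm{C\,\nabla^2\Psi_{V,\sigma}(x)}.
\]
Define $\mathcal K_C(V)$ in the same way with $C^{1/2}\nabla^2\Psi_{V,\sigma}C^{1/2}$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $V_j$ be such potentials with $\mathcal K(\theta V_j)\le\overline{\mathcal K}$
for all $j\ge1$ and $\theta\in[0,1]$. There are radii $R_j\to\infty$ and a smooth
$V\ge0$, equal to $V_j$ on $\{R_j/2\le\norm x\le2R_j\}$, such that
$\mu_1\propto e^{-V}\mu_0$ has a velocity that is Lipschitz on $\Hsp$ uniformly in
$t<1$. If $\mathcal K_C$ replaces $\mathcal K$, the conclusion is instead that
\eqref{eq:cm} holds with bounded $L$ and \eqref{eq:tilt} holds for some $K$.
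\end{lemma}

\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ supported in $[1/4,4]$ and equal to one on
$[1/2,2]$. Put $V^{(0)}=0$ and $V^{(j)}=V^{(j-1)}+\chi(\norm\cdot/R_j)V_j$, with
$R_j>16R_{j-1}$. We choose $R=R_j$ so that
$\mathcal K(V^{(j)})\le\overline{\mathcal K}+1-2^{-j}$.

Let $R$ be large and consider the ball of radius $\sqrt R$ about $x$. If
$\norm x\le R/8$, then $V^{(j)}=V^{(j-1)}$ on this ball. Otherwise $V^{(j)}$
differs there from $\theta V_j$, with $\theta=\chi(\norm x/R)$, by $O(R^{-1/2})$ in
$C^2$. All these potentials are bounded in $C^2$ independently of $R$, and
$\Pp(\norm{X_0}>\sqrt R)\to0$. Hence $\nabla^2\Psi_{V^{(j)},\sigma}(x)$ differs
from the Hessian for the comparison potential by $o(1)$, uniformly in $x$ and
$\sigma$. So every sufficiently large $R$ works. Let $V=\lim_jV^{(j)}$.

For data proportional to $e^{-V^{(j)}}\mu_0$, the law of $X_1$ given $X_t=x$ is
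$\mathcal N(tx/q,\sigma^2C)$ reweighted by $e^{-V^{(j)}}$, where
$\sigma^2=1-\tau_t^2$. Gaussian integration by parts gives the velocity
\[
 \frac{2t-1}q\,x+\frac{1-t}q\,C\,\nabla\Psi_{V^{(j)},\sigma}(tx/q).
\]
Its Lipschitz constant, in the relevant norm, is bounded uniformly in $j$ and $t$.
The posterior means converge pointwise as $j\to\infty$ by dominated convergence,
so the bound holds for $V$. The log-Laplace transform of the $j$th law is
$\frac12\inner{Cf}f+\Psi_{V^{(j)},1}(Cf)$ plus a constant. Its Hessian is at most
$(1+\mathcal K_C(V^{(j)}))C$, and this bound also passes to the limit.
\end{proof}

\subsection{Matching a potential to the sensors}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
A finitely supported orthonormal frame $(w_1,\dots,w_n,u)$ and a value of $\eps$
define the potential
\begin{equation}\label{eq:frame}
 x\longmapsto W\bigl((\inner{C^{-1/2}w_i}x)_{i\le n},\inner{C^{-1/2}u}x\bigr).
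\end{equation}

\emph{The law in (a).}
Let $\mathsf E_N=\operatorname{span}\{e_i:N<i\le2N\}$. Call \eqref{eq:frame}
admissible if, for some $N$, some $k>2N$, and some $w_0$, the vectors
$w_0,\dots,w_n$ are orthonormal in $\mathsf E_N$ and
\begin{equation}\label{eq:admissible}
 \eps=\eps_0(N/k)^{2\alpha},\qquad
 u=\frac{e_k+\sqrt\eps\,w_0}{\sqrt{1+\eps}}.
\end{equation}
For $\theta$ times such a potential, $C\nabla^2\Psi_{\cdot,\sigma}=C^{1/2}JC^{-1/2}$,
where $J$ is the Hessian of Lemma~\ref{lem:well}(i) written in the frame. We have
$\norm{C^{1/2}u}\le\sqrt2k^{-\alpha}$ and $\norm{C^{-1/2}u}\le k^\alpha$.
Conjugation therefore enlarges the two diagonal blocks of $J$ by bounded factors,
and the off-diagonal blocks by $O((k/N)^\alpha)$. The factor $\sqrt\eps$ in the
lemma cancels this loss. So $\mathcal K$ is bounded uniformly over these potentials.

For each $(N,k,n)$, take a countable dense set of admissible frames. List all the
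resulting potentials as $(V_j)$, each infinitely often. Lemma~\ref{lem:glue} gives
$V$ and $\mu_1$.

\emph{The finite Jacobian.}
Fix $A$ and $t\in[t_0,T]$. The rows of $OC^{1/2}$ are orthonormal in $\Hsp$. Let
$\mathsf F$ be their span and $\Pi$ the orthogonal projection onto it. If the data
law were $\mu_0$, then $X_1$ given $OX_t=z$ would have the law of
$C^{1/2}y+\zeta$, where
\[
 y=\frac tq(OC^{1/2})^*z\in\mathsf F,\qquad
 \zeta\sim\mathcal N\bigl(0,C^{1/2}(I-\tau_t^2\Pi)C^{1/2}\bigr).
\]
For our law, the density $p_t$ of $OX_t$ is therefore proportional to
$\exp\{-|z|^2/(2q)+G_V(y)\}$, where $G_V(y)=\log\Ee e^{-V(C^{1/2}y+\zeta)}$.
Tweedie's formula gives $v_A^\star=\{z+(1-t)\nabla\log p_t\}/t$. Identifying
$\R^m$ isometrically with $\mathsf F$, we obtain
\begin{equation}\label{eq:GV}
 \nabla v_A^\star(t,z)=\frac{2t-1}qI+\frac{t(1-t)}{q^2}\nabla^2G_V(y).
\end{equation}

\emph{Choice of a frame.}
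A conditional mean minimizes mean-square error, so
\[
 \sum_ii^{-2\alpha}\norm{(I-\Pi)e_i}^2=\Tr\Cov(X_0\mid AX_0)\le\Ee\norm{AX_0-X_0}^2.
\]
The compression of $I-\Pi$ to $\mathsf E_N$ thus has trace at most $N/8$. Hence
$\norm{\Pi w}^2\ge\frac34\norm w^2$ on a subspace $\mathsf E'\subset\mathsf E_N$ of
dimension $n+2:=\lceil N/2\rceil$. In particular, $m\ge n+2$.

Put $\eta=(1-\varsigma)/8$. Since $\sum_k\norm{\Pi e_k}^2=m$, some
$k\in(2N,2N+\lceil m/\eta\rceil]$ has $\norm{\Pi e_k}^2\le\eta$. Note that
$k\lesssim m$. Choose a unit $w_0\in\mathsf E'$ with $\inner{\Pi e_k}{w_0}\ge0$, and
define $\eps$ and $u$ by \eqref{eq:admissible}. Then
\[
 \eps/4\le\norm{\Pi u}^2\le2\eta+2\eps\le(1-\varsigma)/2.
\]
Choose orthonormal $w_1,\dots,w_n\in\mathsf E'$ orthogonal to $w_0$ and $\Pi u$,
and call the resulting potential $V_*$.

The frame coordinates of $\zeta$ have covariance form $I-\tau_t^2\Pi$, so they
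satisfy the hypotheses of Lemma~\ref{lem:well}(ii). Moving $y$ at unit speed along
$\Pi u$ leaves the first $n$ coordinates fixed and moves the last at speed
$\norm{\Pi u}$. Therefore
\begin{equation}\label{eq:pure}
 \lambda_{\max}(\nabla^2G_{V_*}(0))\ge\norm{\Pi u}^2(c\eps n-2)\ge\tfrac c4\eps^2n-2.
\end{equation}

\emph{Reaching the shells.}
Take a subsequence of $(V_j)$ with the same $(N,k,n)$ whose frames converge to
that of $V_*$. Since $m>n+1$, there are $y_j\in\mathsf F$ orthogonal to the $j$th
frame with $\norm{C^{1/2}y_j}=R_j$. For $\norm x\le R_j/2$ we have
$V(C^{1/2}y_j+x)=V_j(x)$. Thus, for each $y\in\mathsf F$,
\[
 \bigl|e^{G_V(y_j+y)}-e^{G_{V_j}(y)}\bigr|
 \le\Pp\{\norm{C^{1/2}y+\zeta}>R_j/2\}\longrightarrow0.
\]
Also $G_{V_j}(y)\to G_{V_*}(y)$, because these quantities depend continuously on
the mean and covariance of $n+1$ Gaussian coordinates. Upper Hessian bounds survive
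translations and pointwise limits. Hence $\sup_y\lambda_{\max}(\nabla^2G_V(y))$ is
at least the right side of \eqref{eq:pure}. Since $\eps\gtrsim(N/m)^{2\alpha}$,
equation \eqref{eq:GV} proves \eqref{eq:universal}. An order-optimal family allows
$N$ to be a fixed fraction of $m$, and \eqref{eq:anynorm} completes (a).

\emph{The law in (b).}
Fix $\eps=\eps_0$. For each $n$, take finitely supported frames that are dense
among all orthonormal $(n+1)$-frames of $\Hsp$. Lemma~\ref{lem:well}(i) bounds
$\mathcal K_C$ uniformly, and we glue as before. Given $A$, choose a unit $u$ with
$\norm{\Pi u}^2=\eta$ and orthonormal $w_1,\dots,w_{m-2}\in\mathsf F$ orthogonal to
$\Pi u$. This frame need not be finitely supported, but $G_{V_*}$ is still defined
through its $m-1$ Gaussian coordinates. The first inequality in \eqref{eq:pure} and
the last step give $\sup_z\varrho_A\ge cm-c'$. The upper bound follows from
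\eqref{eq:tilt} and Theorem~\ref{thm:upper}(i).
\end{proof}

\begin{remark}[Sharpness and scope]
For the law in (a), Theorem~\ref{thm:upper}(iii) gives
$\int_0^T\Lip(v_{P_m}^\star(t,\cdot))\dd t\asymp m$ in the norm of $\Hsp$. This is
the quantity assumed bounded in \cite{S}. Some failure of log-concavity is needed:
for log-concave data, the Brascamp--Lieb inequality gives $\Sigma_r\le r^{-2}I$ for
every observation. The unstable points in Theorem~\ref{thm:universal} lie far out
in the tails. We next place them where the training data lie.
\end{remark}

\section{Typical points and stable learning}\label{sec:typical}

In this section $A=P_m$, and we write $v_m^\star$ and $\varrho_m$. The excess
flow-matching risk of a field $f$ on $[0,T]\times P_m\Hsp$ is
\[
 \mathcal E_m(f)=\frac1T\int_0^T\Ee\norm{f(t,P_mX_t)-v_m^\star(t,P_mX_t)}^2\dd t.
\]

\begin{theorem}[Instability on the training distribution]\label{thm:typical}
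For every $\delta\in(0,1)$ there is a compactly supported data law that satisfies
Assumption~\ref{ass:stable} with bounded $L$ and, for all large $m$:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Pp\{\varrho_m(t,P_mX_t)\ge c\sqrt m\}\ge1-\delta$ for every $t\in[t_0,T]$;
\item $\norm{\varrho_m}_p\asymp m^{\max\{1/2,\,1-1/p\}}$ for every $1\le p\le\infty$;
\item if $1\le\widehat\Lambda\le cm^{1/4}$ and
$\int_0^T\Lip(f(t,\cdot))\dd t\le\widehat\Lambda$ in the norm of $\Hsp$, then
\[
 \mathcal E_m(f)\ge c\,m^{1-2\alpha}/\widehat\Lambda.
\]
The projected field $f=P_mv^\star$ has $\mathcal E_m(f)\lesssim m^{1-2\alpha}$.
\end{enumerate}
\end{theorem}

The data will be a series of independent signs. The continuum field denoises each
sign separately. Truncation mixes the signs and produces the following transition.

\subsection{An abrupt transition}

Let $S$ be uniform on $\{-1,1\}^n$, let $Z$ be an independent standard Gaussian,
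and put $Y_s=Z+sBS$. In this subsection, $M_s$ and $\Sigma_s$ are the mean and
covariance of $S$ given $Y_s$, and all constants are absolute.

\begin{lemma}[Critical window]\label{lem:window}
There are $b,c,s_0,s_1>0$ such that, for every large $n$, some symmetric $B$ with
$bI\le B\le I$ and some $s_*\in[s_0,s_1]$ satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Pp\{\norm{\Sigma_s}\ge cn\}\ge cn^{-1/2}$ whenever $|s-s_*|\le cn^{-1/2}$;
\item if $1\le L\le c\sqrt n$ and $0\le s-s_*\le c/L$, then every $L$-Lipschitz
$\phi:\R^n\to\R^n$ has $\Ee|\phi(Y_s)-M_s|^2\ge cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An overlap gap.}
Let $\Gamma$ be a $k\times n$ standard Gaussian matrix, where
$k=\lceil n/100\rceil$, and set
\[
 s_0^2=1800e^{50},\qquad b^2=\frac1{10s_0^2},\qquad s_1=\frac{10}b,\qquad
 B^2=\frac{\Gamma^*\Gamma}{18n}+b^2I.
\]
Let $S'$ be a fresh posterior sample and $R=\inner S{S'}/n$. The posterior mass of
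$x'$ is at most the square root of its likelihood ratio against $x$. Hence
\[
 \Pp(S'=x'\mid S=x)\le e^{-s_0^2|B(x-x')|^2/8}\qquad(s\ge s_0).
\]
If $x$ and $x'$ differ in a fraction $d\in[0.01,0.05]$ of their coordinates, the
right side has mean over $\Gamma$ at most $(1+100e^{50}d)^{-k/2}\le e^{-n/4}$. The
binary entropy of $0.05$ is below $1/5$, so each $x$ has at most $e^{n/5}$ such
$x'$. Also $\norm\Gamma\le3\sqrt n$ with probability tending to one. By Markov's
inequality, we can fix $\Gamma$ with $B\le I$ and
\begin{equation}\label{eq:gap}
 \Pp\{0.90\le R\le0.98\}\le2e^{-n/20}\qquad(s\ge s_0).
\end{equation}

\emph{The mean overlap crosses the gap.}
Put $Q_s=|M_s|^2/n=\Ee[R\mid Y_s]$ and $\bar Q(s)=\Ee Q_s=1-\Ee\Tr\Sigma_s/n$. By
\eqref{eq:mmse}, $\bar Q$ is continuous and nondecreasing. Pinsker's inequality and
independence of the signs bound $n\bar Q/2$ by the mutual information of $S$ and
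$Y_s$. The Gaussian capacity bound then gives, for large $n$,
\[
 \bar Q(s_0)\le\frac1n\log\det(I+s_0^2B^2)\le\frac kn\log(1+s_0^2)+0.1\le0.7.
\]
The estimator $(s_1B)^{-1}Y_{s_1}$ gives $\bar Q(s_1)\ge0.99$. Choose $s'<s_*$ with
$\bar Q(s')=0.92$ and $\bar Q(s_*)=0.94$.

The laws of $(S,Y_s)$ and $(S,Y_{s_*})$ are within $|s-s_*|\sqrt n/2$ in total
variation. Since $1-\bar Q$ is the Bayes risk for a loss bounded by $4$,
\begin{equation}\label{eq:slow}
 |\bar Q(s)-\bar Q(s_*)|\le2\sqrt n\,|s-s_*|.
\end{equation}

\emph{Large covariance.}
Suppose $0.92\le\bar Q(s)\le0.96$, so that $s\in[s_0,s_1]$, and let
$\mathcal G=\{0.91\le Q_s\le0.97\}$. We claim that $\Pp(\mathcal G)\gtrsim n^{-1/2}$.
We may assume $\Pp(\mathcal G)\le1/200$. As $0\le Q_s\le1$, the events $Q_s<0.91$
and $Q_s>0.97$ then each have probability at least $1/200$. So the truncation of
$Q_s$ to $[0.91,0.97]$ has mean absolute deviation $\gtrsim1$.

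The scalar flow $\mathrm dy/\mathrm ds=\tanh(sy)$ is $e^{s^2/2}$-Lipschitz and
carries $Z_i$ to the law of $Z_i+sS_i$. Moreover, $Y_s$ has the law of
$B(Z+sS)+(I-B^2)^{1/2}Z'$, with $Z'$ an independent copy of $Z$. Thus $Y_s$ is in law
an $O(1)$-Lipschitz image of a standard Gaussian. As a function of $Y_s$, the
overlap satisfies $|\nabla Q_s|=2s|B\Sigma_sM_s|/n\le2s\sqrt n$. The last
inequality in \eqref{eq:gauss}, applied to the truncation, gives
$1\lesssim\sqrt n\,\Pp(\mathcal G)$. This proves the claim.

By \eqref{eq:gap}, outside an event of probability $4e^{-n/20}$, the conditional
probability of $R\in[0.90,0.98]$ given $Y_s$ is at most $1/2$. On the remaining
part of $\mathcal G$,
\[
 \frac{10^{-4}}2\le\Var(R\mid Y_s)
 =\frac{\Tr\Sigma_s^2+2\inner{M_s}{\Sigma_sM_s}}{n^2}\le\frac{2\norm{\Sigma_s}}n,
\]
where we used $\Tr\Sigma_s+|M_s|^2=n$. So $\norm{\Sigma_s}\gtrsim n$ with
probability $\gtrsim n^{-1/2}$. With \eqref{eq:slow}, this proves (i).

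\emph{Lipschitz estimators.}
The same estimate and \eqref{eq:mmse} give $\bar Q'\gtrsim\sqrt n$ on $[s',s_*]$.
Hence $s_*-s'\lesssim n^{-1/2}$. For small $c$, the hypotheses of (ii) imply
$L(s-s')\le0.02$. Since $|Y_s-Y_{s'}|\le(s-s')\sqrt n$,
\begin{align*}
 \norm{\phi(Y_s)-M_s}_{L^2}
 &\ge\norm{\phi(Y_{s'})-S}_{L^2}-0.02\sqrt n-\norm{M_s-S}_{L^2}\\
 &\ge(\sqrt{0.08}-0.02-\sqrt{0.06})\sqrt n\ge0.01\sqrt n.\qedhere
\end{align*}
\end{proof}

\subsection{The multiscale model}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Let $[r_0,r_1]$ be the range of $r$ for $t\in[t_0,T]$. A \emph{block} of size $n$
with critical value $r_*\in[r_0/2,r_1]$ occupies two disjoint index sets
$\mathcal I,\mathcal I'$, each of size $n$. On them, the whitened data
$k^\alpha\inner{X_1}{e_k}$ equal
\[
 \gamma ES,\qquad ES=\bigl(BS,(I-B^2)^{1/2}S\bigr),\qquad \gamma=s_*/r_*\asymp1,
\]
with $B$ and $s_*$ from Lemma~\ref{lem:window}. The map $E$ is an isometry.
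Different blocks use disjoint indices and independent signs. Outside the blocks,
the data vanish.

Fix an integer $\kappa$. For every large $j$, generation $j$ consists of
\begin{itemize}[leftmargin=2.1em,itemsep=2pt]
\item one large block, of size $2^{j-3}$, with $r_*=(r_0+r_1)/2$;
\item $\kappa n$ small blocks, of size $n=\lfloor(2^{j-3}/\kappa)^{1/2}\rfloor$, with
critical values equally spaced over $[r_0/2,r_1]$.
\end{itemize}
Its sets $\mathcal I$ use odd indices in $(2^{j-1},2^j]$, and its sets
$\mathcal I'$ use even indices in $(2^{j+1},2^{j+2}]$. Summing over generations
shows that $X_1$ is bounded and $\norm{(I-P_m)X_1}^2\lesssim m^{1-2\alpha}$. The
support is therefore compact.

\emph{Continuum stability.}
In whitened coordinates, the posterior mean of a block given $X_t/(1-t)=y$ is
$\gamma E\tanh(r\gamma E^*y)$. This map is $r\gamma^2$-Lipschitz. Indices within a
block differ by a factor of at most $8$, so passing to the norm of $\Hsp$ costs at
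most $8^\alpha$. Summing squares over blocks proves Assumption~\ref{ass:stable}
with bounded $L$.

\emph{Stiffness.}
Let $2^j\le m<2^{j+1}$. For each block of generation $j$, $P_m$ keeps $\mathcal I$
and removes $\mathcal I'$. The observed part is $Y_s$ with $s=r\gamma$, so
$s-s_*=\gamma(r-r_*)$. By independence, the posterior covariance in
\eqref{eq:jacobian} is block diagonal, and this block contributes
$\gamma^2B\Sigma_sB$. That matrix has norm at least $\gamma^2b^2\norm{\Sigma_s}$.

At each $r\in[r_0,r_1]$, at least $c\kappa\sqrt n$ small blocks lie in the window of
Lemma~\ref{lem:window}(i), with $c$ independent of $\kappa$. They are independent.
So, with probability at least $1-e^{-c'\kappa}$, one of them has
$\norm{\Sigma_s}\gtrsim n\asymp\sqrt m$. A large $\kappa$ proves (i), and also the
lower bound in (ii) for $p\le2$.

The large block gives $\varrho_m\gtrsim m$ with probability $\gtrsim m^{-1/2}$,
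throughout a time interval of length $\gtrsim m^{-1/2}$. Hence
$\norm{\varrho_m}_p\gtrsim m^{1-1/p}$. Theorem~\ref{thm:upper}(ii) completes (ii).

\emph{Excess risk.}
Let $t\in[t_0,T]$, and suppose $f(t,\cdot)$ is $\widehat L$-Lipschitz with
$1\le\widehat L\le cm^{1/4}$. Fix a small block and freeze all observed coordinates
outside it, which are independent of it. Take the $\mathcal I$-component of
$z+(1-t)f(t,z)$, whiten it, and apply $(\gamma B)^{-1}$. The result is an
$O(\widehat L)$-Lipschitz function of $Y_s$. The same operations applied to
$v_m^\star$ give $M_s$.

By Lemma~\ref{lem:window}(ii), each small block with $0\le r-r_*\le c'/\widehat L$
therefore contributes $\gtrsim m^{-2\alpha}n$ to the squared error in $\Hsp$. There
are $\gtrsim\kappa n/\widehat L$ such blocks, so
\[
 \Ee\norm{f(t,P_mX_t)-v_m^\star(t,P_mX_t)}^2\gtrsim m^{1-2\alpha}/\widehat L.
\]
By Markov's inequality, this applies with $\widehat L=2\widehat\Lambda/(T-t_0)$ on
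at least half of $[t_0,T]$. This proves the lower bound in (iii).

Finally, $v_m^\star(t,P_mX_t)=\Ee[P_mv^\star(t,X_t)\mid P_mX_t]$. Conditional
Jensen gives
\[
 \mathcal E_m(P_mv^\star)\le\frac1T\int_0^TL(t)^2\,\Ee\norm{(I-P_m)X_t}^2\dd t
 \lesssim m^{1-2\alpha}.\qedhere
\]
\end{proof}

\begin{remark}[Stable operator classes]
The quadrature neural operators of \cite[Theorem~7.2]{S} have input Lipschitz
constants independent of the sensor count. For this model, any class with such a
bound has approximation error $\gtrsim m^{1-2\alpha}$, however many parameters it
has. In particular, it is not realizable at any large $m$. The Gaussian example in
\cite[Section~9.2]{S} shows that conditioning can improve on projecting the
continuum field. Here, a uniformly stable field can reduce the excess risk of that
projection by at most a constant factor.
\end{remark}

\section{Discussion}

An independent Gaussian source limits the stiffness created by $m$ observations of
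a stable model to order $m$ at the worst point and order $\sqrt m$ in root mean
square. Both orders are attained. For the law in Theorem~\ref{thm:universal}(a),
no order-optimal design of linear sensors avoids the first. The mesh-uniform
hypothesis of \cite{S} thus cannot be derived from continuum stability, although
Proposition~\ref{prop:flow} shows that flow convergence survives without it.

Two questions remain. Theorem~\ref{thm:universal}(a) places an accuracy condition
on the sensors, and we do not know whether some very slowly converging family
always restores stability under Assumption~\ref{ass:stable}. We also do not know
whether one law can be unstable at typical points for all order-optimal sensors at
once. The constants in our constructions are large and have not been optimized, so
the results do not identify the resolution at which these effects become visible.

\end{document}
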